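# Beyond the best projection estimator for the stationary density of a Markov chain

Claude

*Autonomous unpublished manuscript*

This note strengthens Theorem 3 of Lacour [9], as corrected in [10], under the same assumptions: a stationary geometrically ergodic chain, a bounded density, and nested models with an $L^2$–$L^\infty$ connection. That theorem measures an adaptive estimator against the projection estimators. We lower this benchmark by using the correlations that the chain creates between empirical coefficients.

The new benchmark is reached with leading constant $1+O(1/\log n)$ and remainder $O((\log n)^8/n)$, without knowledge of the chain (Theorem A). For some chains the gain is a power of $n$ (Proposition B). For the usual models, under a Doeblin condition and for a density bounded below, we prove a matching lower bound for estimating the projection of the density (Theorem C). With a further condition on the covariance operator, the estimator is locally asymptotically minimax with the exact constant (Corollary D).

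## The new benchmark

Let $(X_i)$ be a real stationary Markov chain with kernel $P$ and invariant law $\mu$. We observe $X_1,\dots,X_n$ and estimate the restriction $f$ of the density of $\mu$ to $[0,1]$. The norm $\|\cdot\|$ and the distance $d$ are those of $L^2([0,1])$, and functions on $[0,1]$ are extended by zero. For operators, $\|\cdot\|$ is the operator norm. We write $\ell=\log n$.

Let $\beta_i$ be the total variation distance between the law of $((X_s)_{s\le0},(X_s)_{s\ge i})$ and the product of its two marginals. For a geometrically ergodic chain these coefficients decrease geometrically [13]. Hence Assumptions A1–A5 of [9] imply the following condition, which is all that Theorem A requires of the chain.

**(H)** $\|f\|_\infty<\infty$, and $\beta_i\le c_\beta\rho^i$ for some $c_\beta<\infty$ and $\rho<1$.

The models satisfy M1–M3 in the relaxed form of [10].

**(M)** The spaces $\{0\}=S_0\subsetneq S_1\subsetneq\cdots$ have dimensions $D_m\le n$, and $\|t\|_\infty\le r_0\sqrt{D_m}\,\|t\|$ on $S_m$.

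The constants $c,C,n_0$ may change from line to line. Until further notice they depend only on $c_\beta,\rho,r_0$ and a bound on $\|f\|_\infty$.

Let $\Pi_m$ be the orthogonal projection on $S_m$ and $f_m=\Pi_mf$. Define $\phi_m(x)\in S_m$ by $\langle\phi_m(x),t\rangle=t(x)$, so that $\|\phi_m(x)\|^2\le r_0^2D_m$. The projection estimator is $\hat f_m=n^{-1}\sum_i\phi_m(X_i)$, and the usual benchmark is
$$\mathcal Q_n=\min_m\mathbb E\|\hat f_m-f\|^2 .$$

Put $\Gamma_i=\operatorname{Cov}(\phi_m(X_0),\phi_m(X_i))$ and $\Sigma_m=\sum_{i\in\mathbb Z}\Gamma_i$. For $t\in S_m$,
$$\langle t,\Sigma_mt\rangle=\sigma^2(t):=\sum_{i\in\mathbb Z}\operatorname{Cov}(t(X_0),t(X_i)).$$
The definition of $\beta_i$ gives
$$\max(\|\Gamma_i\|,|\operatorname{tr}\Gamma_i|)\le2r_0^2D_m\beta_{|i|},\qquad i\ne0.\tag{1}$$
Consequently, if $\bar f_m$ is the projection estimator based on $n'$ consecutive observations,
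$$\|n'\operatorname{Cov}(\bar f_m)-\Sigma_m\|+\big|n'\,\mathbb E\|\bar f_m-f_m\|^2-\operatorname{tr}\Sigma_m\big|\le CD_m/n'.\tag{2}$$

Thus $\mathcal Q_n$ sees essentially only the trace of $\Sigma_m$. The new benchmark uses the whole operator. Call $m$ *admissible* if $1\le D_m\le n/\ell^{12}$, and then set $\lambda_m=\ell^5\sqrt{D_m/n}\le1/\ell$. A *profile* is a nonincreasing sequence $e=(e_0,\dots,e_{m-1})$ of nonnegative numbers, with the convention $e_m=0$. Define
$$\mathcal E_m(e)=\{u\in S_m:\ d(u,S_j)\le e_j\text{ for all }j<m\},$$
$$R_m(e)=\min_{L}\Big\{\sup_{u\in\mathcal E_m(e)}\|u-Lu\|^2+\frac1n\operatorname{tr}\big(L(\Sigma_m+\lambda_mI)L^*\big)\Big\},\tag{3}$$
where $L$ ranges over all linear maps of $S_m$ into itself. With $e(f_m)=(d(f_m,S_j))_{j<m}$, put
$$\mathcal O_n=\min_{m\text{ admissible}}\big\{d^2(f,S_m)+R_m(e(f_m))\big\}.$$
As in Theorem 3, the bias terms depend on $f$ only through the distances $d(f,S_j)$.

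## The new form of Theorem 3

The estimator is built in four steps.

- **Splitting.** Let $q=\lceil\ell^2\rceil$ and $k=\lfloor n/\ell^3\rfloor$. Take $3k$ windows of $q+1$ consecutive observations, each followed by a gap of length $q$. The last $n_1=n-3k(2q+1)\ge n(1-C/\ell)$ observations form the *main sample*. Let $\bar f_m$ be the projection estimators computed from it. Let $g_0$ be any estimator computed from it, for instance $g_0=0$.

- **Covariance.** Group the first $2k$ windows in pairs. For a pair $(x_0,\dots,x_q)$, $(x'_0,\dots,x'_q)$, put $W_i=(\phi_m(x_i)-\phi_m(x'_i))/\sqrt2$ and
$$H=W_0W_0^*+\sum_{i=1}^q(W_0W_i^*+W_iW_0^*).$$
Let $\hat\Sigma_m$ be the average of these $k$ matrices, and $\hat C_m=\hat\Sigma_m+\lambda_mI/2$.

- **Candidates.** Consider every admissible $m$ and every profile $e$ with entries in the grid $\{n^{-2}(1+1/\ell)^i:i\ge0\}\cap[0,n]$. If $\hat C_m$ is positive definite, let $\hat L_{m,e}$ be the unique minimizer in (3) with $\hat C_m$ in place of $\Sigma_m+\lambda_mI$. Otherwise let $\hat L_{m,e}=I$. The candidates are all the $\hat L_{m,e}\bar f_m$, all the $\bar f_m$, and $g_0$, each truncated to take values in $[0,\ell]$.

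- **Selection.** Let $Y_1,\dots,Y_k$ be the first points of the remaining windows. Put $\gamma(g)=\|g\|^2-2k^{-1}\sum_ig(Y_i)$ and $\kappa=\ell^8/n$. Let $\check g$ minimize $\gamma$ among the candidates, and let $\bar g_0$ be the truncation of $g_0$. Set $\tilde f=\check g$ if
$$\gamma(\check g)+\|\check g-\bar g_0\|^2/\ell+\kappa\le\gamma(\bar g_0),$$
and $\tilde f=\bar g_0$ otherwise.

**Theorem A.** *Under* (H) *and* (M), *for $n\ge n_0$,*
$$\mathbb E\|\tilde f-f\|^2\le\Big(1+\frac C{\log n}\Big)\min(\mathcal O_n,\mathcal Q_n)+\frac{C(\log n)^8}{n},\tag{4}$$
*and also*
$$\mathbb E\|\tilde f-f\|^2\le\mathbb E\|g_0-f\|^2+\frac Cn.\tag{5}$$

**Remark 1.** Theorem 3 gives the bound $3\inf_m\{d^2(f,S_m)+\mathrm{pen}(m)\}+C/n$. Its penalty $K\mu(A)\mathbb E_A(\tau^2)r_0^2D_m/n$ involves the return time $\tau$ to the atom $A$ of the split chain. With $g_0=0$, our estimator uses no such quantity. If $g_0$ is the estimator of Theorem 3, then (5) also preserves that bound, at sample size $n_1\sim n$, including its remainder $C/n$.

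**Remark 2.** Other model selection results for mixing sequences [2,3,11] also take projection estimators as their benchmark. The sharpest is that of Lerasle [11], whose data-driven penalty has leading constant tending to one. He allows polynomial mixing, which we do not. No rule that selects among the $\hat f_m$ can have a smaller loss than the best of them.

Weighted projection estimators, such as those of Pinsker [15] and Efromovich [4], correspond to $L=\sum_jw_j(\Pi_j-\Pi_{j-1})$ with $1\ge w_1\ge w_2\ge\dots\ge0$. For these maps the supremum in (3) is attained at $u=f_m$. So (4) competes with all of them too, on admissible models and up to the term $\lambda_m$. The further gain comes from maps that are not diagonal: a high-frequency coefficient has almost zero mean, and can serve as a control variate for a low-frequency one.

**Remark 3.** The closest earlier idea is due to Kessler, Schick and Wefelmeyer [8], who found the efficiency bound, and estimators attaining it, in a parametric model for the invariant law. Linear minimax problems of the form (3) with a known covariance are studied in [7,14]. The selection step is the usual hold-out. Our estimator is a theoretical one, since it has up to $\exp(C\ell^3)$ candidates.

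**Proof of Theorem A.** We take $n$ so large that $\ell\ge\|f\|_\infty$. Truncation then decreases the loss $\Lambda(g)=\|g-f\|^2$, and $\Lambda\le\ell^2$ for every candidate.

- **Reduction to independence.** The joint law of the windows and the main sample is within $3k\beta_q\le Cn^{-2}$ in total variation of the product of their laws. At a cost $C/n$ in the risk, we may assume that they are independent.

- **Control of $\hat C_m$.** Fix an admissible $m$. We use the matrix Bernstein inequality [16, Theorem 1.4]. If $\bar H$ is the average of $k$ independent copies of a symmetric $D\times D$ matrix $H$ with $\|H\|\le M$ and $\|\mathbb EH^2\|\le s^2$, then
$$\mathbb P(\|\bar H-\mathbb EH\|\ge x)\le2D\exp\Big(-\frac{kx^2}{2s^2+4Mx/3}\Big).$$
Here $\|W_i\|^2\le2r_0^2D_m$, so we can take $M=C\ell^2D_m$. For a unit vector $t$ we have $\mathbb E\langle W_i,t\rangle^2\le\|f\|_\infty$, whence
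$$\mathbb E\|Ht\|^2\le2r_0^2D_m(2q+1)^2\|f\|_\infty .$$
So we can take $s^2=C\ell^4D_m$. For $x=\lambda_m/8$ we get $kx^2/s^2\ge c\ell^3$ and $kx/M\ge c\sqrt{n/D_m}\ge c\ell^6$.

  Moreover $\mathbb EH=\sum_{|i|\le q}\Gamma_i$. By (1) and (2), both $\mathbb EH$ and $n_1\operatorname{Cov}(\bar f_m)$ are within $CD_m/n\le\lambda_m/8$ of $\Sigma_m$. Therefore, with probability at least $1-n^{-2}$, the matrix $\hat C_m$ is positive definite and
$$n_1\operatorname{Cov}(\bar f_m)\preceq\hat C_m\preceq\Sigma_m+\lambda_mI.\tag{6}$$

- **Rounding of the profile.** Let $e=e(f_m)$, and round each entry up to the grid to obtain $e'$. Let $j_0\le m$ be the first index with $e_{j_0}\le n^{-2}$. Every $u\in\mathcal E_m(e')$ satisfies
$$\Pi_{j_0}u\in(1+1/\ell)\,\mathcal E_m(e),\qquad\|u-\Pi_{j_0}u\|\le n^{-2}.$$
Let $L$ attain $R_m(e)$. Comparison with the zero map gives $\lambda_m\|L\|^2/n\le R_m(e)\le\|f\|^2$, so $\|L\|\le Cn^{3/4}$. Using the same $L$ for $e'$, we obtain
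$$R_m(e')\le(1+1/\ell)^2R_m(e)+C/n.\tag{7}$$

- **Risk of the candidates.** Condition on the windows and suppose that (6) holds. Since $f_m\in\mathcal E_m(e')$, the conditional risk of $\hat L\bar f_m$, with $\hat L=\hat L_{m,e'}$, is
$$d^2(f,S_m)+\|f_m-\hat Lf_m\|^2+\operatorname{tr}(\hat L\operatorname{Cov}(\bar f_m)\hat L^*)\le d^2(f,S_m)+\frac n{n_1}R_m(e').$$
We used the left side of (6), the minimality of $\hat L$, and then the right side of (6). By (7), some candidate with a deterministic index has risk at most $(1+C/\ell)\mathcal O_n+C/n$. By (2), some $\bar f_m$ has risk at most $(1+C/\ell)\mathcal Q_n+C/n$.

- **Selection.** The grid has at most $C\ell^2$ points, and a profile is determined by the number of times each point occurs. So there are at most $\exp(C\ell^3)$ pairs $(g,g')$ of candidates. Given the candidates, the variables $(g-g')(Y_i)$ are independent, bounded by $\ell$, and have variance at most $\|f\|_\infty\|g-g'\|^2$. By Bernstein's inequality, with probability at least $1-n^{-2}$ all pairs satisfy
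$$|\gamma(g)-\gamma(g')-\Lambda(g)+\Lambda(g')|\le C\|g-g'\|\sqrt{\frac{\ell^3}k}+\frac{C\ell^4}k\le\frac{\|g-g'\|^2}\ell+\kappa .$$
We work on this event and use $\|g-g'\|^2\le2\Lambda(g)+2\Lambda(g')$. First, $\Lambda(\check g)\le(1+C/\ell)\Lambda(g)+C\kappa$ for every candidate $g$. If the final test chooses $\check g$, then $\Lambda(\check g)\le\Lambda(\bar g_0)$. If it does not, then
$$\Lambda(\bar g_0)\le\Lambda(\check g)+2\|\check g-\bar g_0\|^2/\ell+2\kappa,$$
so $\Lambda(\bar g_0)\le(1+C/\ell)\Lambda(\check g)+C\kappa$. In both cases
$$\Lambda(\tilde f)\le\Lambda(\bar g_0),\qquad\Lambda(\tilde f)\le(1+C/\ell)\min_g\Lambda(g)+C\kappa.$$
Taking expectations gives (4) and (5). $\square$

## The size of the improvement

In this section the models are the spaces $\mathcal H_j$ of histograms with $2^j\le n$ equal cells.

**Proposition B.**

(i) *For $0<\delta\le1/2$ there is a uniformly ergodic chain satisfying* A1–A5 *for which, with $C$ numerical,*
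$$\limsup_{n\to\infty}\frac{\mathbb E\|\tilde f-f\|^2}{\mathcal Q_n}\le C\delta^{2/3}\log^{1/3}(1/\delta).$$

(ii) *There is a uniformly ergodic chain satisfying* A1–A5 *for which $\mathcal Q_n\ge cn^{-2/3}$ and $\mathbb E\|\tilde f-f\|^2=O(n^{-8/11})$.*

**Remark 4.** Neither chain depends on $n$. In both cases $d(f,\mathcal H_j)\asymp2^{-j}$, a regularity for which the minimax rate with independent data is $n^{-2/3}$. The first chain is the autoregression with Bernoulli noise of [1], restarted at random times.

**Proof of Proposition B.** We begin with three general facts.

First, for histograms with $D$ cells,
$$\operatorname{tr}\Gamma_i=D\,\mathbb P(X_0\text{ and }X_i\text{ lie in the same cell})-\|f_m\|^2 .$$
By (1), $\operatorname{tr}\Gamma_i\ge-\min(\|f\|_\infty,2D\beta_{|i|})$ for $i\neq0$. Hence
$$n\,\mathbb E\|\hat f_m-f_m\|^2\ge\mu([0,1])D-C\log(2D).\tag{8}$$

Second, let $(\psi_a)$ be an orthonormal basis of $\mathcal H_j$, and let $S_m\supset\mathcal H_j$ be admissible. Choose $\psi'_a\in S_m\ominus\mathcal H_j$ of norm at most one, such that $\sum_a\langle u,\psi_a'\rangle^2\le p\,d^2(u,\mathcal H_j)$ for all $u$. The map $Lu=\sum_a\langle u,\psi_a-\psi'_a\rangle\psi_a$ satisfies $\|u-Lu\|^2\le(1+p)d^2(u,\mathcal H_j)$. So
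$$\mathcal O_n\le(1+p)\,d^2(f,\mathcal H_j)+\frac1n\sum_a\sigma^2(\psi_a-\psi'_a)+\frac{2^{j+1}\lambda_m}n.\tag{9}$$

Third, both chains below split into independent cycles. If $\tau$ is the length of a cycle and $t$ is bounded, then [12, Chapter 17]
$$\mu(t)=\frac{\mathbb E\sum_{\rm cycle}t(X_i)}{\mathbb E\tau},\qquad\sigma^2(t)=\frac{\mathbb E\big(\sum_{\rm cycle}t(X_i)-\tau\mu(t)\big)^2}{\mathbb E\tau}.\tag{10}$$

Let $z_1,z_2,\dots$ be the binary digits of $z$. The Walsh functions $w_U(z)=\prod_{i\in U}(-1)^{z_i}$, for $U\subset[j]=\{1,\dots,j\}$, form an orthonormal basis of $\mathcal H_j$.

- **The first chain.** Let $f(x)=1+\frac\delta2(x-\frac12)$, so that $d^2(f,\mathcal H_j)=\delta^24^{-j}/48$. The function
$$\nu(x)=\delta^{-1}\{f(x)-(1-\delta)f(2x\bmod1)\}$$
is a density with values in $[1/2,3/2]$. With probability $\delta$, the chain restarts with a draw from $\nu$. Otherwise it moves from $x$ to $(x+\xi)/2$, where $\xi$ is uniform on $\{0,1\}$. The density $f$ is invariant and $P(x,\cdot)\ge\delta\mu/4$, so A1–A5 hold. By (8), $\mathcal Q_n\ge c\delta^{2/3}n^{-2/3}$ for large $n$, with $c$ numerical.

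  Take $S_m=\mathcal H_{j+1}$ and $p=\lceil\log_2(1/\delta)\rceil$. For $1\le s\le p$ there are $2^{j-s}$ sets $U$ with $\max U=j+1-s$. For them we pair $\psi=w_U$ with $\psi'=w_{U+s}$. Each Walsh function occurs at most $p$ times as a $\psi'$.

  Within a cycle, $w_{U+s}(X_{i+s})=w_U(X_i)$. So the sum of $\psi-\psi'$ over a cycle has modulus at most $2s$. Also $|\mu(\psi-\psi')|\le\delta/2$, $\mathbb E\tau=1/\delta$ and $\mathbb E\tau^2\le2/\delta^2$. Thus (10) gives $\sigma^2(\psi-\psi')\le\delta(8s^2+1)$.

  For $U\subset[j-p]$ take $\psi'=0$. These terms add up to $\sum_i\operatorname{tr}\Gamma_i$ for the histogram with $D=2^{j-p}$ cells. For $i\ge1$, the points $X_0$ and $X_i$ share a cell with probability at most $2/D$. Indeed $f\le2$, and they are independent if a restart occurs between them. Without a restart, sharing a cell imposes $j-p$ independent binary conditions on the digits of $X_i$. By (1), the sum of the traces is at most $2^{j-p}+C_\delta j$.

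  When $2^j$ is of order $n^{1/3}$ and $n$ is large, (9) therefore gives
$$\mathcal O_n\le(1+p)\delta^24^{-j}+C\delta2^j/n$$
with $C$ numerical. Choosing $2^j$ within a factor two of $((1+p)\delta n)^{1/3}$ and applying (4) proves (i).

- **The second chain.** Let $\theta$ be the involution of the positive integers which exchanges each odd $i$ with $2i$ and fixes the multiples of $4$. Let $Tz$ be the number with digits $z_{\theta(i)}$. The map $T$ preserves Lebesgue measure, and $w_U\circ T=w_{\theta U}$ almost everywhere. Put $g=1+\sum_{i\ge1}16^{-i}w_{\{4i\}}$, a density invariant under $T$.

  From a point $z/2\in[0,1/2)$ the chain moves to $(1+Tz)/2$. From any other point it restarts. With probability $1/2$ it then moves to $Z/2$, where $Z$ has density $g$, and otherwise to a uniform point of $[2,3]$. Cycles have length one or two, so A1–A5 hold. We have $f(z/2)=f((1+z)/2)=2g(z)/3$. Hence $d^2(f,\mathcal H_j)\asymp4^{-j}$, and (8) gives $\mathcal Q_n\ge cn^{-2/3}$.

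  For $\epsilon\in\{0,1\}$, let $\psi_{\epsilon,U}((\epsilon+z)/2)=\sqrt2\,w_U(z)$, extended by zero. For $U\subset[j]$ these functions form an orthonormal basis of $\mathcal H_{j+1}$. Take $S_m=\mathcal H_{2j+1}$.

  If $\theta U\not\subset[j]$, pair $\psi_{\epsilon,U}$ with $\psi'=\psi_{1-\epsilon,\theta U}$. Their difference sums to zero over every cycle, so its $\sigma^2$ vanishes by (10). These $\psi'$ are distinct, so $p=1$.

  If $\theta U\subset[j]$, take $\psi'=0$. Such a set $U$ contains no odd integer of $(j/2,j]$. There are thus at most $C2^{3j/4}$ of these terms, and each is bounded by (10). Now (9) gives
$$\mathcal O_n\le C\big(4^{-j}+2^{3j/4}n^{-1}+\ell^5\,4^jn^{-3/2}\big).$$
For $2^j\asymp n^{4/11}$ the model $S_m$ is admissible and the right side is $O(n^{-8/11})$. Theorem A completes the proof. $\square$

## The optimality of the new bound

In this section we assume (M) and
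$$P(x,\cdot)\ge\delta\mu\ \text{ for all }x,\qquad0<\chi\le f\le\|f\|_\infty<\infty\ \text{ on }[0,1],\tag{11}$$
with $0<\delta<1$. We also assume that $S_1$ contains the constants. The model $S_m$ is admissible, and there is a set of at most $n^2$ points on which $\max|t|\ge\|t\|_\infty/2$ for every $t\in S_m$. Histograms have this property, and so do trigonometric polynomials, by Bernstein's inequality for the derivative. Constants may now also depend on $\delta$, $\chi$ and $\mu([0,1])$.

Let $\mathcal N_n$ be the set of Markov kernels $P'$ with
$$(1-\ell^{-2})P\le P'\le(1+\ell^{-2})P.$$
The symbols $\mu',f',\Sigma_m',R_m',\mathbb E'$ refer to the stationary chain with kernel $P'$.

**Theorem C.** *Under these assumptions, for $n\ge n_0$ and every profile $e$:*

(a) *The kernels $P'\in\mathcal N_n$ satisfy* (H) *with common constants, and $R'_m(e)\le(1+C/\ell)R_m(e)$.*

(b) *Every estimator $\hat g$ satisfies*
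$$\sup\big\{\mathbb E'\|\hat g-f'_m\|^2:\ P'\in\mathcal N_n,\ f'_m-f_m\in\mathcal E_m(e)\big\}\ge\Big(1-\frac C\ell\Big)R_m(e)-\frac{C\ell^7}n .$$

**Remark 5.** Take $\eta>0$ and a profile with $e_j\ge d(f_m,S_j)/\eta$ and $R_m(e)\gg\ell^8/n$. On the class in (b), part (a) gives $R'_m(e(f'_m))\le(1+\eta)^2(1+C/\ell)R_m(e)$. So, for estimators with values in $S_m$, the term $R_m$ of the benchmark cannot be multiplied by a constant smaller than one uniformly near $P$.

To pass from $f'_m$ to $f'$, suppose that the chain lives on $[0,1]$, and let $(S_j)$ be the full sequence of dyadic histogram spaces or of trigonometric spaces. The estimator uses those with $D_j\le n$. Let $\Sigma$ be the operator on $L^2([0,1])$ with quadratic form $\sigma^2$. Call a bounded operator $T$ *banded* if
$$\|(I-\Pi_{j'})T\Pi_j\|\to0\quad\text{as }D_{j'}/D_j\to\infty,\ \text{uniformly in }j\geq1.$$

**Corollary D.** *In this setting, assume* (11) *and that $\Sigma$ is banded. Let $\alpha,c_0>0$ and $e_j=c_0(1+D_j)^{-\alpha}$ for all $j\ge0$, and suppose that $d(f,S_j)=o(e_j)$. Put*
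$$\mathcal C_n=\{P'\in\mathcal N_n:\ d(f'-f,S_j)\le e_j\text{ for all }j\}.$$
*If $m$ is the largest admissible index, then as $n\to\infty$,*
$$\sup_{\mathcal C_n}\mathbb E'\|\tilde f-f'\|^2\ \sim\ \inf_{\hat g}\sup_{\mathcal C_n}\mathbb E'\|\hat g-f'\|^2\ \sim\ R_m(e_0,\dots,e_{m-1}),$$
*where the infimum is over all estimators.*

**Remark 6.** Banded operators form a norm-closed algebra: for a product, insert a projection of intermediate dimension. This algebra contains the compact operators and the multiplications by continuous functions (periodic ones in the trigonometric case). By the series in the next proof, $\Sigma$ is banded when $P$, its adjoint in $L^2(\mu)$, and multiplication by $f$ are banded.

For such an $f$, this covers chains which stay put with a probability that is continuous in the same sense, and otherwise move with a square integrable transition density. With histograms it also covers the first chain of Proposition B, since composition with $x\mapsto2x\bmod1$ and its adjoint map $\mathcal H_j$ into $\mathcal H_{j+1}$.

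**Proof of Theorem C.** We follow Pinsker's method of Gaussian priors [15], with the duality of [14] and the van Trees inequality [5]. The least favorable score below is classical [6]. We realize it by a perturbation under which the invariant density moves exactly linearly.

- **The covariance.** Write $P=\delta\mu+K$, and let $K^*$ be a kernel of mass $1-\delta$ which is adjoint to $K$ in $L^2(\mu)$. Both kernels preserve centered functions. Both have norm at most $1-\delta$ on $L^2(\mu)$ and on bounded functions. For bounded $t$, put
$$\bar t=t-\mu(t),\qquad a=\sum_{i\ge0}K^{*i}\bar t,\qquad b=\sum_{i\ge0}K^i\bar t,$$
$$v=a+Kb=K^*a+b,\qquad h(x,y)=b(y)-Kb(x).$$
Since $\bar t=b-Kb$,
$$\sigma^2(t)=\mu(b^2)-\mu((Kb)^2)=\mathbb Eh(X_0,X_1)^2,\qquad\frac\delta4\,\mu(\bar t^2)\le\sigma^2(t)\le\delta^{-2}\mu(\bar t^2).\tag{12}$$
Let $V=S_m$ if $\mu([0,1])<1$, and $V=\{t\in S_m:\int t=0\}$ otherwise. By (11) and (12), $cI\preceq\Sigma_m\preceq CI$ on $V$, and $\Sigma_m$ vanishes on $S_m\ominus V$. Inverses of $\Sigma_m$ are taken on $V$.

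- **Proof of (a).** Put $\varepsilon=\ell^{-2}$, and let $Qw$ be the density of $(w\mu)P'$ with respect to $\mu$. We have $\|Q1-1\|_\infty\le\varepsilon$, and $Q$ has norm at most $1-\delta+\varepsilon$ on the centered functions of $L^\infty(\mu)$. Hence
$$d\mu'/d\mu=1+\sum_{i\ge0}Q^i(Q1-1)=1+O(\varepsilon).$$
In particular $P'\ge\delta\mu'/2$, which gives (H).

  For $0\le i\le1/\varepsilon$, the law of $(X_0,X_i)$ under $P'$ has density $1+O((i+1)\varepsilon)$ with respect to its law under $P$. So for all $i\ge0$ the two values of $\operatorname{Cov}(t(X_0),t(X_i))$ differ by at most
$$C\|t\|^2\min\{(i+1)\varepsilon,(1-\delta/2)^i\}.$$
Summing gives $\|\Sigma'_m-\Sigma_m\|\le C\varepsilon\log^2(1/\varepsilon)\le C/\ell$. Both operators vanish on $S_m\ominus V$, so $\Sigma'_m\preceq(1+C/\ell)\Sigma_m$. This proves (a).

- **The perturbed chains.** For $\|t\|_\infty\le C\ell^{-3}$, define
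$$P_t(x,dy)=\Big(1+\frac{h(x,y)}{1+v(x)}\Big)P(x,dy).$$
This Markov kernel belongs to $\mathcal N_n$ for large $n$. The measure
$$(1+v(x))\,\mu(dx)P_t(x,dy)=(1+a(x)+b(y))\,\mu(dx)P(x,dy)$$
has both marginals equal to $(1+v)\mu$, which is therefore the invariant law. For $s,t\in S_m$ we have $\mu(sv)=\langle s,\Sigma_mt\rangle$, so
$$f'_m=f_m+\Sigma_mt.\tag{13}$$

  Let $h_s,v_s$ be the functions associated with a bounded direction $s$. The derivative of $dP_t/dP$ in this direction is $h_s/(1+v)-hv_s/(1+v)^2$. Here $h$ and $v$ are uniformly $O(\ell^{-3})$, and $\mu(v_s^2)\le C\sigma^2(s)$ by (12). So one transition has Fisher information at most $(1+C/\ell)\sigma^2(s)$, and the initial observation has at most $C\sigma^2(s)$. The successive scores are martingale differences. The information of the whole sample is thus at most
$$(1+C/\ell)\,n\,\sigma^2(s).\tag{14}$$

- **The least favorable covariance.** Put $R=R_m(e)$ and $\omega=\ell^3n^{-1/2}+R^{1/2}/\ell$. Let $j_0\le m$ be the first index with $e_{j_0}<\omega$. Let $\mathcal W$ be the compact convex set of operators $\Omega\succeq0$ with range in $V\cap S_{j_0}$ and $\operatorname{tr}((I-\Pi_j)\Omega)\le e_j^2$ for $j<j_0$. For maps $L$ of $V$, the function
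$$F(L,\Omega)=\operatorname{tr}((I-L)\Omega(I-L)^*)+n^{-1}\operatorname{tr}(L\Sigma_mL^*)$$
is strictly convex and coercive in $L$, and affine in $\Omega$. By the minimax theorem it has a saddle point $(L,\Omega)$. Minimizing in $L$ gives $L=\Omega(\Omega+\Sigma_m/n)^{-1}$ and the value
$$\Psi(\Omega)=\operatorname{tr}\big[\Omega^{1/2}(I+n\Omega^{1/2}\Sigma_m^{-1}\Omega^{1/2})^{-1}\Omega^{1/2}\big].$$
In particular $\|I-L\|=\|\Sigma_m(n\Omega+\Sigma_m)^{-1}\|\le C$. Extend $L$ by the identity on $S_m\ominus V$.

  For $u\in\mathcal E_m(e)$, let $u_0$ be its projection on $V\cap S_{j_0}$. Then $u_0u_0^*\in\mathcal W$ and $\|(I-L)u\|\le\|(I-L)u_0\|+C\omega$. Since $\lambda_m\le1/\ell$, it follows that $R\le(1+C/\ell)\Psi(\Omega)+C\ell\omega^2$. That is,
$$\Psi(\Omega)\ge(1-C/\ell)R-C\ell^7/n.\tag{15}$$
If $\Omega=0$, this proves (b). Otherwise define $B\succeq0$ by
$$B^2=(1-2/\ell)^2\,\Omega(I+n\Omega/\ell)^{-1}.$$
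Then $B^2\preceq(1-2/\ell)^2\Omega$ and $\|B\|^2\le\ell/n$. On the range of $\Omega$ we have $\Psi(\Omega)=\operatorname{tr}(\Omega^{-1}+nG)^{-1}$, where $G\succeq cI$ is the compression of $\Sigma_m^{-1}$. On this range $B^{-2}=(1-2/\ell)^{-2}(\Omega^{-1}+nI/\ell)$, so
$$\Psi(B^2)\ge(1-C/\ell)\Psi(\Omega).\tag{16}$$

- **The prior.** For $z\in V$, set $t(z)=\Sigma_m^{-1}Bz$ and
$$N(z)=\max\Big\{\max_{j<j_0}\frac{d(Bz,S_j)}{e_j},\ \ell^3\|t(z)\|_\infty,\ \frac{\|z\|}n\Big\}.$$
If $N(z)\le1$, then by (13) the kernel $P_{t(z)}$ belongs to the class in (b), with $f'_m=f_m+Bz$. The function $N$ is $C\ell^{-5/2}$-Lipschitz, because $\|B\|^2\le\ell/n$, $e_j\ge\ell^3n^{-1/2}$ for $j<j_0$, and $D_m\le n/\ell^{12}$.

  Let $Z$ be standard Gaussian in $V$. For $j<j_0$, the variable $d(BZ,S_j)$ has mean at most $(1-2/\ell)e_j$. By Gaussian concentration, it exceeds $(1-1/\ell)e_j$ with probability at most $e^{-\ell^3/2}$. At each point, $t(Z)$ is a centered Gaussian variable with variance at most $C\ell D_m/n\le C\ell^{-11}$. Using the set of at most $n^2$ points, we get
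$$\mathbb P(N(Z)>1-1/\ell)\le ne^{-\ell^3/2}+2n^2e^{-c\ell^5}+4/n\le1/\ell .$$

  Let $\zeta=\min\{1,\ell(1-N)_+\}$, and give $z$ the prior density proportional to $\zeta(z)^2e^{-\|z\|^2/2}$. This density is Lipschitz and supported in the compact set $\{N\le1\}$. Since $\|\nabla\zeta\|\le C\ell^{-3/2}$ almost everywhere, its Fisher information in a unit direction $w$ is at most
$$\frac{\mathbb E\big(2\partial_w\zeta(Z)-\zeta(Z)\langle Z,w\rangle\big)^2}{\mathbb E\zeta(Z)^2}\le1+C/\ell .$$

- **Conclusion.** Let $U$ be the gradient in $z$ of the logarithm of the joint density of $z$ and the sample. By (14) and the last bound,
$$\mathbb E\,UU^*\preceq J:=(1+C/\ell)(I+nB\Sigma_m^{-1}B).$$
We may assume that $\hat g$ has finite Bayes risk and, after projection, that $\hat g-f_m\in V$. Put $\Delta=\hat g-f_m-Bz$. For fixed $n$, the likelihood ratio with respect to the original chain is smooth in $z$, and is bounded above and below on the support of the prior. Integration by parts gives $\mathbb E\,\Delta U^*=B$. Expanding $\mathbb E\|\Delta-BJ^{-1}U\|^2\ge0$ yields
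$$\mathbb E\|\Delta\|^2\ge\operatorname{tr}(BJ^{-1}B)=\frac{\Psi(B^2)}{1+C/\ell}.$$
With (15) and (16), this proves (b). $\square$

**Proof of Corollary D.** Write $R=R_m(e)$. Taking $L=\Pi_j$ gives $R\le e_j^2+CD_j/n$ for $j<m$. The set $\mathcal E_m(e)$ contains the sphere of radius $e_j$ in $V\cap S_j$. Averaging over this sphere in (3) gives $R\ge c\min\{e_j^2,(D_j-1)/n\}$. Hence $R\asymp n^{-2\alpha/(2\alpha+1)}$. In particular $\ell^8/n$ and $\sup_{\mathcal C_n}d^2(f',S_m)$ are $o(R)$.

- **Upper bound.** Fix $\eta>0$, and choose $j_1$ such that $d(f,S_j)\le\eta e_j$ for $j\ge j_1$. If $P'\in\mathcal C_n$ and $u\in\mathcal E_m(e(f'_m))$, then $(I-\Pi_{j_1})u\in(1+\eta)\mathcal E_m(e)$.

  Let $L$ attain $R$, and put $L_1=L+(I-L)\Pi_{j_1}$, so that $I-L_1=(I-L)(I-\Pi_{j_1})$. The difference $L_1-L$ has rank at most $D_{j_1}$ and norm at most $R^{1/2}/e_{j_1}$. It therefore changes the trace term in (3) by $o(R)$. Thus $R_m(e(f'_m))\le((1+\eta)^2+o(1))R$, uniformly on $\mathcal C_n$. Theorems A and C(a) give the upper bound as $\eta\to0$.

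- **Lower bound.** We modify the perturbation so that $f'-f$ is exactly $Bz$. Given $u\in V$, put
$$v=u/f,\qquad b=(I-K^*K)^{-1}(I-K^*)v,\qquad a=v-Kb,\qquad t=b-Kb.$$
These functions are $\mu$-centered and, by the Neumann series, bounded by $C\|u\|_\infty$. They satisfy $K^*a+b=v$ and $a-K^*a=t$. So $a,b,v$ are the functions associated with $t$ in the previous proof. The kernel $P_t$ has invariant density $f+u$, and $\Sigma t=u$. In particular $\sigma^2(t)=\langle u,\Sigma^{-1}u\rangle$, where the inverse is taken on functions with zero integral.

  Repeat the proof of Theorem C(b) with this $t$ for $u=Bz$, and with $\|Bz\|_\infty$ in place of $\|t(z)\|_\infty$ in $N$. The prior is now carried by $\mathcal C_n$. The only change in the conclusion is that $B\Sigma^{-1}B$ replaces $B\Sigma_m^{-1}B$ in $J$.

  It remains to compare these two operators. The range of $B$ lies in $V\cap S_{j_0}$, and $\omega\ge R^{1/2}/\ell$ gives
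$$D_{j_0}\le C\ell^{1/\alpha}n^{1/(2\alpha+1)}=o(D_m).$$
The operator $\Sigma+\Pi_1$ is banded and bounded below by $cI$. Its inverse is a norm limit of polynomials in it, and so is banded too. For $u\in V\cap S_{j_0}$ and $y=\Sigma^{-1}u$, we therefore have $\|y-\Pi_my\|=o(1)\|u\|$, uniformly in $u$. Consequently
$$\begin{aligned}\langle u,\Sigma_m^{-1}u\rangle&=\max_{s\in V}\{2\langle u,s\rangle-\sigma^2(s)\}\\&\ge\langle u,\Sigma^{-1}u\rangle-\sigma^2(y-\Pi_my)=(1-o(1))\langle u,\Sigma^{-1}u\rangle.\end{aligned}$$
The Bayes risk is thus at least $(1-o(1))R$. $\square$
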